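# Three antagonistic interactions per variable can stabilise sparse linear dynamical systems with a negative mean growth rate

Claude

*Autonomous unpublished manuscript*

## Abstract

**We ask whether a large linear system can be stabilised by adding a few predator-prey interactions per variable, of bounded strength and chosen without knowledge of the system. Given $\epsilon>0$ and $\Delta$, we construct, for sizes $n$ in an arithmetic progression, a random antagonistic matrix $\mathbf J$ with three nonzero entries per row, bounded uniformly in $n$. For every real matrix $\mathbf B$ of norm at most one with at most $\Delta$ nonzero entries per row and column, all eigenvalues of $\mathbf B+\mathbf J$ have real part below $\mathrm{Tr}\,\mathbf B/n+\epsilon$, with probability tending to one. This rate is optimal up to $\epsilon$. We also prove converses for independent growth rates with a compactly supported, atomless distribution. Interactions of bounded degree and strength cannot move the leading eigenvalue a fixed distance below the largest growth rate if they are antisymmetric, antagonistic on a locally tree-like graph, or antagonistic with at most two partners per variable.**

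## 1 Introduction

Let $\vec x(t)\in\mathbb R^n$ describe the deviations of $n$ species from a fixed point, evolving as

$$\partial_t\vec x=\mathbf A\vec x,\qquad \mathbf A=\mathbf B+\mathbf J. \tag{1}$$

The matrix $\mathbf B$ is the given system, for instance a diagonal matrix $\mathbf D$ of growth rates $D_j$. The matrix $\mathbf J$ has zero diagonal and contains the added interactions. We call $\mathbf J$ *antagonistic* if it is real and, for each pair, either $J_{ij}J_{ji}<0$ or $J_{ij}=J_{ji}=0$. Stability is decided by the *leading eigenvalue* $\lambda_1$ of $\mathbf A$, the one with the largest real part. Since $\mathbf J$ has zero trace,

$$\mathrm{Re}\,\lambda_1\geq \bar d:=\frac1n\mathrm{Tr}\,\mathbf B. \tag{2}$$

In the fully connected models of May [1] and of Allesina and Tang [2], all growth rates are equal, so interactions cannot improve stability. Curé and Neri [3] found that this changes when the $D_j$ are drawn independently from a distribution $p_D$. Antagonistic interactions, drawn independently of $\mathbf D$, can then stabilise a system in which a finite fraction of the species is unstable in isolation. For strong antisymmetric couplings, their formula for $\mathrm{Re}\,\lambda_1$ approaches the bound (2). In their model every species interacts with every other, and they left the sparse case open.

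Control theory has a related result, known as stabilisation by rotation: any real matrix with negative trace can be stabilised by adding an antisymmetric matrix [4, 5]. The added matrix is built from the given one and is in general fully connected.

There is a good reason to expect the effect to disappear in sparse networks. By Lifshitz's argument [6], a large network of bounded degree contains large regions in which all growth rates are close to the upper edge $d_+$ of the support of $p_D$. These regions should produce eigenvalues with real part close to $d_+$. Numerical work on sparse antagonistic matrices [7–9] supports this view: diagonal disorder produces a segment of real eigenvalues whose extent is well approximated by the support of $p_D$ [8, 9]. Short loops, moreover, were found to be destabilising in the ensembles of Ref. [8].

Here we prove that this expectation is correct for antagonistic tree-like networks and false in general. There is a random antagonistic network of degree three, with weights bounded uniformly in $n$, that reaches the bound (2) up to any prescribed $\epsilon$. The same ensemble works for every $\mathbf B$ of bounded norm and degree, diagonal or not, whatever the signs of its entries.

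The network consists of modules that pass a wave on and let almost none of it return. An unstable region then amplifies a perturbation while expelling it, and supports no growing mode. This is the classical distinction between convective and absolute instability [10]. Directed transport is also known to make the spectra of finite random chains smaller than those of infinite ones [11, 12]. What is new here is that it can suppress rare regions down to the bound (2), with no added self-regulation.

The proof borrows two techniques. The first is the passage from cavity equations to a nonbacktracking matrix [13, 14]. The second is the trace method on tangle-free graphs [15], used with random permutations in Ref. [16] and with random signs in Ref. [17].

Section 2 defines the ensemble and states the theorems. Section 3 sets up exact cavity equations, and Sec. 4 shows that waves lose energy on average. Section 5 derives the results on stability, and Sec. 6 discusses them. Two longer derivations are in the appendices.

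## 2 Sparse antagonistic matrices with a modular structure

### 2.1 Definition of the ensemble

Fix $\epsilon\in(0,1)$ and a large odd integer $m$. Let $\Gamma$ be the $m\times m$ matrix with $\Gamma_{ij}=\mathrm{sgn}(j-i)$. It describes a complete cascade food web [18], in which each species feeds on all later ones.

We have $\Gamma=Z+\dots+Z^{m-1}$, where $Z$ is the cyclic shift with its corner entry replaced by $-1$. Hence $|\Gamma|=(\Gamma^T\Gamma)^{1/2}$ commutes with $Z$, and all its diagonal entries equal

$$c_m=\frac1m\sum_{j=1}^m\Big|\cot\frac{(2j-1)\pi}{2m}\Big|=O(\log m).$$

For a coupling strength $\sigma$, set

$$M=2\sigma\Gamma+H,\qquad H=\frac\epsilon2\Big(1-\frac{|\Gamma|}{c_m}\Big). \tag{3}$$

The matrix $M$ has zero diagonal, and it is antagonistic when $2\sigma>\|H\|$. The term $H$ damps fast oscillations and amplifies slow ones at a rate of at most $\epsilon/2$.

To obtain degree three, we replace each species of the cascade by a ring. Let $n=Nm^2$ with $N$ even. Assign the labels $(v,i,u)\in[N]\times[m]\times\mathbb Z_m$ to the species by a uniformly random bijection. Here $v$ is a *module*, $p=(v,i)$ is a *ring*, and $u$ is a position on the ring. The species $(v,i,2i)$ is the *port* of the ring $p$. We identify rings with their ports and write $\mathcal P$ for the set of ports. Define

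$$\mathbf J=\nu\mathbf L+\mathbf M+m\sigma\,\mathbf EW\mathbf E^T, \tag{4}$$

with the following nonzero entries.

- $\mathbf L_{(p,u),(p,u\pm1)}=\pm1$.
- $\mathbf M_{(v,i,i+j),(v,j,i+j)}=mM_{ij}$ for $i\neq j$.
- $W_{p\bar p}=s_p$, where $p\mapsto\bar p$ is a uniformly random perfect matching of $\mathcal P$. Each pair $\{p,\bar p\}$, called a *link*, carries an independent uniform sign $s_p=-s_{\bar p}$.

The matrix $\mathbf E:\mathbb C^{\mathcal P}\to\mathbb C^n$ is the inclusion of the ports. Every species has two partners on its ring and exactly one other partner.

### 2.2 Main results

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $\Delta\geq1$. There exist $m,\sigma,\nu$, depending only on $\epsilon$ and $\Delta$, for which $\mathbf J$ is antagonistic and has the following property. Let $\eta\in(0,1)$, and let $n\geq n_0(\epsilon,\Delta,\eta)$ be a multiple of $2m^2$. Let $\mathbf B$ be any real $n\times n$ matrix with operator norm at most one and at most $\Delta$ nonzero entries in each row and column. Then, with probability at least $1-n^{-1/2}$,*

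$$\bar d\leq\mathrm{Re}\,\lambda_1<\bar d+\epsilon\qquad\text{and}\qquad\|e^{t\mathbf A}\|\leq n^{\eta}e^{(\bar d+\epsilon)t}\quad\text{for all }t\geq0. \tag{5}$$

The next theorem concerns arbitrary sparse interactions. A sequence of graphs is *locally tree-like* if, for each $r$, the fraction of vertices whose ball of radius $r$ is a tree tends to one.

**Theorem 2.** *Let $\mathbf B=\mathbf D$, where the $D_j$ are i.i.d. with a compactly supported, atomless distribution $p_D$ whose support has upper edge $d_+$. Let $\mathbf J_n$ be deterministic real matrices with zero diagonal. Assume that their entries, and the numbers of nonzero entries per row and column, are bounded uniformly in $n$.*

*(a) Suppose that the $\mathbf J_n$ are antisymmetric, or antagonistic and locally tree-like, or antagonistic with degrees at most two. Then $\mathbb P(\mathrm{Re}\,\lambda_1\leq d_+-\epsilon)\to0$ for every $\epsilon>0$.*

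*(b) Without these structural assumptions, $\mathbb P(\|e^{t\mathbf A}\|\geq e^{td_+}/3)\to1$ for every fixed $t\geq0$.*

Part (a) shows that the degree three, the short loops and the symmetric term $H$ are all needed in Theorem 1. Part (b) shows that the factor $n^\eta$ cannot be replaced by a constant.

### 2.3 Conventions

We choose $m$, $\sigma$, $\nu$ and $n$ large, in this order. The positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\epsilon,\Delta,m$, unless stated otherwise. An $m\times m$ matrix also denotes its direct sum over modules, acting on $\mathbb C^{\mathcal P}$.

The *mean block* of a matrix is the average of its $N$ diagonal blocks, one for each module. Under the random labelling, each diagonal entry of the mean block of $\mathbf B$ has mean $\bar d$ and variance at most $1/N$. Each off-diagonal entry has mean modulus at most $\Delta/(n-1)$. So, with probability $1-O(1/n)$,

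$$\|(\text{mean block of }\mathbf B)-\bar d\,\|\leq\epsilon/8. \tag{6}$$

We fix such a labelling. Only the matching and the signs remain random.

Call two modules adjacent if $\mathbf B$ couples them in either direction, and let $\delta(p,q)$ be the resulting graph distance between the modules of $p$ and $q$. At most $m(2\Delta m^2)^j$ ports lie at distance $j$ from a given port.

## 3 Cavity method for the scattering matrix

### 3.1 Frequency windows

For $\phi\in\{2\pi j/m:0\leq j<m\}$, define an isometry $V:\mathbb C^{\mathcal P}\to\mathbb C^n$ by $(Vy)_{(p,u)}=m^{-1/2}e^{\mathrm i\phi u}y_p$. The ranges of these isometries are the eigenspaces of $\mathbf L$. The eigenvalues $2\mathrm i\sin\phi$ are distinct because $m$ is odd. Moreover,

$$V^*\mathbf MV=M,\qquad\mathbf E^TV=m^{-1/2}\Theta,$$

where $\Theta$ is a diagonal unitary matrix that is the same on all modules. Put $\Omega=4+16c_m/\epsilon$ and

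$$\mathcal Z=\{z:\ \bar d+\epsilon\leq\mathrm{Re}\,z\leq3,\ |\mathrm{Im}\,z|\leq\sigma(\Omega-1)\}.$$

**Lemma 3.** *If $\mathrm{Re}\,\lambda\geq\bar d+\epsilon$ and $\lambda$ lies in none of the $m$ windows $2\mathrm i\nu\sin\phi+\mathcal Z$, then $\|(\lambda-\mathbf A)^{-1}\|\leq2$.*

*Proof.* In this proof, constants may depend on $\sigma$. Suppose that $\|(\lambda-\mathbf A)\vec x\|\leq1/2$ for a unit vector $\vec x$. Since $\|\mathbf A-\nu\mathbf L\|=O(1)$, there is a $\phi$ such that $z=\lambda-2\mathrm i\nu\sin\phi=O(1)$ and $\|\vec x-VV^*\vec x\|=O(1/\nu)$. For large $\nu$, the unit vector $y=V^*\vec x/\|V^*\vec x\|$ therefore satisfies

$$\|(z-V^*\mathbf BV-M-\sigma\Theta^*W\Theta)y\|\leq1.$$

Let $\chi=\langle y,|\Gamma|y\rangle$. As $\Gamma$ is normal, $|\langle y,\Gamma y\rangle|\leq\chi$. Taking the scalar product with $y$ gives

$$-1\leq\mathrm{Re}\,z\leq3-\frac{\epsilon\chi}{2c_m},\qquad|\mathrm{Im}\,z|\leq2+\sigma(1+2\chi).$$

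Hence $\chi\leq8c_m/\epsilon$ and $z\in\mathcal Z$. ∎

From now on, fix $\phi$ and write $\lambda=2\mathrm i\nu\sin\phi+z$, with $z$ in the closed $\epsilon/4$-neighbourhood $\mathcal Z^+$ of $\mathcal Z$. Set $\omega=\mathrm{Im}\,z/\sigma$, so that $|\omega|\leq\Omega$.

### 3.2 Scattering by one module

A scattering matrix $S$ maps incoming waves $a$ to outgoing waves $b=Sa$. For a diagonal matrix $R$ of reflection coefficients $R_p$ with $\|S\|\|R\|<1$, define

$$K(S,R)=(1-SR)^{-1}S,\qquad\Phi_q(S,R)=K(S,R^{(q)})_{qq},$$

where $R^{(q)}$ is $R$ with $R_q$ set to zero. The waves generated by a unit source at $q$ are

$$b=K(S,R)e_q,\qquad a=e_q+Rb. \tag{7}$$

They satisfy $b=Sa=S(a_qe_q+R^{(q)}b)$, and therefore

$$b_q=\Phi_qa_q,\qquad a_q=(1-R_q\Phi_q)^{-1}. \tag{8}$$

At strong coupling, one module has the unitary scattering matrix

$$U=(1-Y)(1+Y)^{-1},\qquad Y=\mathrm i\omega-2\Gamma.$$

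Put $r_0=1-m^{-1/4}$ and $r_1=1-2m^{-1/4}$.

**Lemma 4.** *Let $m$ be large, $|\omega|\leq\Omega$ and $\|R\|\leq r_0$.*

*(i) $\Phi_q(U,R)$ is a symmetric function of the $R_p$ with $p\neq q$, and this function is the same for all $q$. It satisfies $|\Phi_q|\leq r_1$ and $\mathrm{Re}\,\Phi_q\leq0$.*

*(ii) If also $\mathrm{Re}\,R_p\geq0$ for all $p$, then $K(U,R)_{pq}\neq0$ for all distinct ports $p,q$ of the module.*

Appendix A derives this from an explicit formula. The inequality $r_1<r_0$ is what suppresses rare regions: although the module is lossless, its reflection stays below $r_1$ even when the other ports reflect with strength $r_0$.

### 3.3 Scattering by the whole system

Define

$$\mathbf G(\zeta)=(\lambda-\nu\mathbf L-\mathbf M+m\sigma\mathbf E\mathbf E^T-\zeta\mathbf B)^{-1},\qquad S(\zeta)=2m\sigma\mathbf E^T\mathbf G(\zeta)\mathbf E-1.$$

Write $S=S(1)$ and $S^0=\Theta U\Theta^*$. These matrices depend on neither the matching nor the signs.

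**Lemma 5.** *The matrices $\mathbf G(1)$ and $S$ are holomorphic in $z\in\mathcal Z^+$, with $\|\mathbf G(1)\|\leq C/\sigma$. Moreover:*

*(i) $\|S-S^0\|\leq C/\sigma$.*

*(ii) The mean blocks of $1-S^*S$ and $1-SS^*$ are bounded below by $c/\sigma$.*

*(iii) If $\|R\|\leq r_0$, then $|K(S,R)_{pq}|\leq CQ(q,p)$, where $Q(q,p)=(C/\sigma)^{\delta(q,p)}$.*

*Proof.* The Hermitian part of $z-M+\sigma$ is at least $\sigma-2$. The matrix inverted in $\mathbf G(0)$ is a direct sum of identical blocks. By the Schur complement formula, $\mathbf G(0)$ exists for large $\nu$ and converges to $V(z-M+\sigma)^{-1}V^*$ as $\nu\to\infty$, uniformly in $z$ and $n$. Choose $\nu$ so that the error is at most $\sigma^{-3}$. Then $\|\mathbf G(0)\|\leq3/\sigma$, and the Neumann series in $\zeta\mathbf B$ converges for $|\zeta|\leq\sigma/6$. It gives

$$S(\zeta)=\Theta\big[2(1+Y+X_\zeta/\sigma)^{-1}-1\big]\Theta^*+O(\sigma^{-2}),\qquad X_\zeta=\mathrm{Re}\,z-H-\zeta V^*\mathbf BV.$$

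Thus $\|S(\zeta)-S^0\|\leq C(1+|\zeta|)/\sigma$, which proves (i).

The same expression yields

$$1-S^*S=\frac2\sigma\,\Theta(1+Y^*)^{-1}(X_1+X_1^*)(1+Y)^{-1}\Theta^*+O(\sigma^{-2}).$$

By Eq. (6), the mean block of $(X_1+X_1^*)/2$ is at least $3\epsilon/4-\epsilon/2-\epsilon/8=\epsilon/8$. The outer factors act identically on all modules, so (ii) follows for $1-S^*S$. For $1-SS^*$, interchange $Y$ and $Y^*$.

For (iii), the function $\zeta\mapsto K(S(\zeta),R)_{pq}$ is holomorphic and bounded by $C$ on $|\zeta|\leq c\sigma$. It vanishes to order at least $\delta(q,p)$ at zero, because only $\mathbf B$ connects different modules. The Schwarz lemma gives the bound at $\zeta=1$. ∎

For large $\sigma$, the bound on the number of ports at a given distance implies

$$\sum_p2^{\delta(q,p)}Q(q,p)\leq C,\qquad\sum_{p:\,\delta(q,p)\geq1}Q(q,p)^2\leq C\sigma^{-2}. \tag{9}$$

### 3.4 The cavity equations

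For a given matching, consider

$$R_p=-\Phi_{\bar p}(S,R),\qquad p\in\mathcal P. \tag{10}$$

Conjugation by $\Theta$ changes neither $\Phi_q$ nor $|K_{pq}|$. By Lemmas 4(i) and 5(i), the right-hand side of Eq. (10) maps the polydisc $\|R\|\leq r_0$ into the polydisc of radius $r_2=(r_0+r_1)/2$.

Equip the open polydisc of radius $r_0$ with the maximum of the Poincaré distances of the coordinates. By the Schwarz–Pick lemma, the map is a contraction with constant $r_2/r_0$. Hence Eq. (10) has a unique solution with $\|R\|\leq r_2$. It is independent of the signs, and it is holomorphic in $z$, being a bounded limit of iterates.

The same argument with $S^0$ gives a solution $R^0$. By Lemma 4(i), this map preserves multiples of the identity. So $R^0$ is a multiple of the identity, is independent of the matching, and has nonnegative real part. The two contractions differ by $O(1/\sigma)$, so

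$$\|R-R^0\|\leq C/\sigma. \tag{11}$$

Write $K=K(S,R)$ and $\kappa_p=1+R_pR_{\bar p}$. Equations (8) and (10) give $\Phi_p=-R_{\bar p}=\kappa_pK_{pp}$. Define the nonbacktracking matrix $T$ by

$$T_{\bar pq}=s_{\bar p}\,\kappa_pK_{pq}\quad(q\neq p),\qquad T_{\bar pp}=0. \tag{12}$$

**Lemma 6.** *If $1-T$ is invertible, then so is $\lambda-\mathbf A$, and $\|(\lambda-\mathbf A)^{-1}\|\leq C(1+\|(1-T)^{-1}\|)$.*

*Proof.* Let $(\lambda-\mathbf A)\vec x=\vec y$, and set $a=\frac12(1+W)\mathbf E^T\vec x$ and $b=\frac12(1-W)\mathbf E^T\vec x$. Since $W^2=-1$, we have $a=Wb$. Also $\vec x=\mathbf G(1)(2m\sigma\mathbf Ea+\vec y)$. Hence

$$\|\vec x\|\leq C(\|b\|+\|\vec y\|),\qquad b=Sa+O(\|\vec y\|),$$

with errors measured in the Euclidean norm. The vector $\alpha=a-Rb$ then satisfies $b=K\alpha+O(\|\vec y\|)$. Using $a=Wb$,

$$\alpha_{\bar p}=s_{\bar p}(b_p-\Phi_pa_p)=s_{\bar p}\kappa_p(b_p-K_{pp}\alpha_p).$$

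Thus $(1-T)\alpha=O(\|\vec y\|)$. This bounds $\alpha$, then $b$, and then $\vec x$. ∎

## 4 Energy loss along nonbacktracking walks

Let $f_q=(1-|R_{\bar q}|^2)/|\kappa_q|^2$ and $h_q=(1-|R_q|^2)f_q$. Both lie in $[c,C]$, and $h_q=h_{\bar q}$. For $p\neq q$, define

$$P(q,p)=\frac{(1-|R_p|^2)|K_{pq}|^2}{f_q},\qquad P'(q,p)=\frac{(1-|R_p|^2)|K_{qp}|^2}{f_q}.$$

Thus $P(q,p)$ is the energy flux leaving at $p$ per unit flux entering at $q$. The definitions give

$$|T_{\bar pq}|^2=P(q,p)\frac{f_q}{f_{\bar p}},\qquad P(p,q)=P'(q,p)\frac{h_q}{h_p}. \tag{13}$$

**Lemma 7.** *We have $P\leq\min\{1-c,CQ^2\}$. Moreover, $P(q,p)=\pi(q,p)e^{\xi_q}g(q,p)$, where $\pi\geq0$ and $\xi$ do not depend on the matching, and*

$$\sum_p\pi(q,p)\leq1+\frac C{\sigma^2},\qquad\sum_p\pi(q,p)g(q,p)^2\leq1+\frac C{\sigma^2},\qquad\frac1{|\mathcal P|}\sum_qe^{2\xi_q}\leq1-\frac c\sigma. \tag{14}$$

*The same statements hold for $P'$, with its own $\pi,\xi,g$.*

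*Proof.* For the waves (7), Eq. (8) gives $|a_q|^2-|b_q|^2=f_q$. Computing $\|b\|^2-\|a\|^2$ therefore yields the exact balance

$$\sum_{p\neq q}P(q,p)=1+\frac{\langle a,(S^*S-1)a\rangle}{f_q}. \tag{15}$$

Let a superscript $0$ denote quantities computed with $S^0$ and $R^0$, and set

$$\xi_q=\langle a^0,(S^*S-1)a^0\rangle/f_q^0=O(1/\sigma).$$

By Lemma 5(i) and Eq. (11), the sum (15) equals $1+\xi_q+O(\sigma^{-2})$. The vector $a^0$ is supported in the module of $q$, depends only on the position of $q$ in it, and satisfies $\|a^0\|^2\geq f_q^0$. By Lemma 5(ii), the average of $\xi_q$ is at most $-c/\sigma$. This gives the last bound in (14).

Within a module, set $\pi=P^0$. These entries sum to one, because $S^0$ is unitary. They are at least $c$ by Lemma 4(ii) and compactness, and hence at most $1-c$. Between different modules, set $\pi=Q^2$. Equation (9) gives $\sum_p\pi=1+O(\sigma^{-2})$.

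It follows that $g=1+O(1/\sigma)$ within a module, and $g=O(1)$ between modules by Lemma 5(iii). This proves the pointwise bounds on $P$. Finally,

$$\sum_p\pi g^2=\sum_p\pi(g-1)^2+2e^{-\xi_q}\sum_pP-\sum_p\pi=1+O(\sigma^{-2}).$$

Since $K(S^T,R)=K^T$, the same argument applied to $S^T$ treats $P'$. ∎

The loss in (14) is of order $1/\sigma$, whereas the errors are of order $1/\sigma^2$. With the constants of Lemma 7, we now fix $\sigma$ so large that

$$\rho:=(1+C\sigma^{-2})\sqrt{1-c/\sigma}\in[1-c,1).$$

**Proposition 8.** *There is an event $\mathcal E$, determined by the matching and independent of $z$ and $\phi$, with $\mathbb P(\mathcal E)\geq1-Cn^{-3/5}$ and the following property. For each fixed integer $k\geq1$,*

$$\mathbb E\big[1_{\mathcal E}\|T^\ell\|^{2k}\big]\leq n(\log n)^{O(1)}\rho^{k\ell}, \tag{16}$$

*uniformly in $z\in\mathcal Z^+$ and $1\leq\ell\leq\ell_*:=\lceil\log n/|\log\rho|\rceil$. The implicit constant may depend on $k$ and $\sigma$.*

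The proof is in Appendix B.

## 5 Stability of linear dynamical systems

### 5.1 Modular antagonistic networks reach the trace bound

*Proof of Theorem 1.* The function $z\mapsto\|T^\ell\|^{2k}$ is subharmonic, so its supremum over $\mathcal Z$ is at most $C$ times its integral over $\mathcal Z^+$. Take $k\geq3/\eta$ in Eq. (16), apply Markov's inequality, and take a union bound over $\ell$ and $\phi$. Outside an event of probability $O(n^{-3/5})$, we obtain

$$\|T^\ell\|\leq n^{\eta/2}\rho^{\ell/2}\qquad(\ell\leq\ell_*)$$

throughout all the windows.

In particular $\|T^{\ell_*}\|\leq1/2$, so $\|(1-T)^{-1}\|\leq2n^{\eta/2}/(1-\sqrt\rho)$. By Lemmas 3 and 6, the resolvent of $\mathbf A$ exists on the half-plane $\mathrm{Re}\,\lambda\geq\bar d+\epsilon$, and its norm there is at most $n^{\eta/2}$ times a constant independent of $n$. Together with Eq. (2), this proves the first claim in (5).

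For the second claim, apply Cauchy's formula for $e^{t\mathbf A}$ on the boundary of $\{|\lambda|\leq\|\mathbf A\|+3,\ \mathrm{Re}\,\lambda\leq\bar d+\epsilon\}$. This contour has bounded length. Including the exceptional labellings of Sec. 2.3, the failure probability is below $n^{-1/2}$ for large $n$. ∎

### 5.2 Tree-like and antisymmetric networks do not suppress rare regions

*Proof of Theorem 2(a).* Call a species $i$ *$r$-neutral* if the restriction of $\mathbf J_n$ to its ball of radius $r$ is diagonally similar to a real antisymmetric matrix. This holds when the ball is an antagonistic tree, as one sees by rescaling the variables outwards from $i$. Let $I=[d_+-\epsilon/2,d_+]$.

We claim that for each $\beta>0$ there is an $r$ with the following property. Suppose that $i$ is $r$-neutral and that $D_j\geq d_+-1/r$ for all other $j$ in its ball. Then there are no three values of $D_i$ in $I$, at mutual distances at least $\beta$, that all give $\mathrm{Re}\,\lambda_1\leq d_+-\epsilon$.

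Suppose instead that counterexamples exist with $r\to\infty$. By the Schur complement formula,

$$\det(z-\mathbf A)=\det(z-\mathbf A^{(i)})\,(F_r(z)-D_i),$$

where $\mathbf A^{(i)}$ omits row and column $i$, and $F_r$ is rational and independent of $D_i$. Thus $F_r$ omits three $\beta$-separated values in $I$ on the half-plane $\Pi=\{\mathrm{Re}\,z>d_+-\epsilon\}$. By Montel's theorem, a subsequence converges locally uniformly in the spherical metric to a function $F$ on $\Pi$. We may assume that one of the omitted values converges to some $d\in I$.

The function $1/(F_r-d_+)$ is the $i$-th diagonal entry of the resolvent when $D_i=d_+$. Each coefficient of its expansion at infinity depends only on a ball of fixed radius. Take a weak limit $\mu$ of the spectral measures at $i$ of the antisymmetric matrices, whose norms are bounded. For large $z\in\Pi$, we obtain

$$\frac1{F(z)-d_+}=G(z):=\int\frac{\mu(\mathrm dy)}{z-d_+-\mathrm iy}.$$

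The singularities of $G$ lie on a compact segment inside $\Pi$, and the left-hand side continues $G$ meromorphically across that segment. Hence $G$ is rational.

Since $1/G$ has a pole at infinity, it takes the value $d-d_+$ at a finite point $z_0$. The inequality $|1/G(z)|\geq|\mathrm{Re}\,z-d_+|$ shows that $z_0\in\Pi$. So the nonconstant function $F$ takes the value $d$ in $\Pi$, contradicting Hurwitz's theorem. This proves the claim.

Fix $\beta$ and the corresponding $r$, and suppose that at least half of the species are $r$-neutral. Choose an ordered family of disjoint balls of radius $r$ with neutral centres, of size proportional to $n$. With probability tending to one, some ball has $D_i\in I$ at its centre and $D_j\geq d_+-1/r$ elsewhere.

Condition on the index of the first such ball and on all growth rates except the one at its centre. Then $D_i$ has the law $p_D$ conditioned on $I$. By the claim, the values giving $\mathrm{Re}\,\lambda_1\leq d_+-\epsilon$ are covered by two intervals of length $2\beta$. Since $p_D$ is atomless, their probability tends to zero with $\beta$, uniformly in the intervals.

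This settles the antisymmetric and tree-like cases. For degrees at most two, a species that is not $r$-neutral lies in a component that is a cycle of length at most $2r+1$. If at least half of the species are of this kind, then with probability tending to one some such component has all its growth rates in $I$. Equation (2), applied to that component, completes the proof. ∎

### 5.3 Transient growth cannot be avoided

*Proof of Theorem 2(b).* Since $\mathbf J_n$ has zero trace, Schur's inequality and the arithmetic–geometric mean inequality give

$$\sum_i\|e^{t\mathbf J_n}e_i\|^2\geq\sum_j|e^{t\lambda_j(\mathbf J_n)}|^2\geq n.$$

The terms on the left are bounded, so a positive fraction of the species satisfy $\|e^{t\mathbf J_n}e_i\|\geq1/2$. For fixed $r$, with probability tending to one, one of them has $D_j\geq d_+-1/r$ throughout its ball of radius $r$. Comparing Taylor series shows that, for this species, $\|e^{t(\mathbf A-d_+)}e_i-e^{t\mathbf J_n}e_i\|\leq1/6$ once $r$ is large, uniformly in $n$. ∎

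## 6 Discussion

The stabilisation found in Ref. [3] does not require high connectivity. After rescaling, Theorem 1 shows that i.i.d. growth rates with any compactly supported distribution of negative mean can be stabilised by three antagonistic interactions per species, drawn independently of the rates. The fraction of species that are unstable in isolation may be arbitrarily close to one. For a positive mean, Eq. (2) rules out stabilisation by any network.

Local structure is decisive. For atomless disorder, antagonistic tree-like networks of bounded degree and strength have $\mathrm{Re}\,\lambda_1\geq d_+-o(1)$, whereas the ensemble (4) comes within $\epsilon$ of the mean growth rate. Conclusions about stability drawn from tree-like ensembles therefore need not carry over to networks with short loops.

Rare regions remain visible in the transients. If $\bar d+\epsilon<0<d_+$, some perturbations grow exponentially when $n\to\infty$ is taken first, while all decay when $t\to\infty$ is taken first. By Theorem 1, the largest amplification is smaller than any power of $n$. Its exact order is unknown.

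The ensemble is designed for the proof. Its constants are large and have not been optimised, and we do not claim that real food webs have this form. Theorem 1 holds for each $\mathbf B$ with high probability, and it does not assert that one realisation stabilises all $\mathbf B$ simultaneously. It remains open whether $\mathbf B$ may be an arbitrary dense matrix of bounded norm, and whether finite-range interactions on a lattice can suppress rare regions.

## A Derivation of Lemma 4 for a single module

Let $a,b$ be the waves (7) for $S=U$, and put $x=a+b$. The relation $b=Ua$ is equivalent to $a-b=Yx$. For $j\neq q$ we have $a_j=R_jb_j$, so

$$(\Gamma x)_j=w_jx_j,\qquad w_j=\frac12\Big(\mathrm i\omega+\frac{1-R_j}{1+R_j}\Big).$$

For $0\leq j\leq m$, define $\psi_j=\sum_{i>j}x_i-\sum_{i\leq j}x_i$. Then

$$2x_j=\psi_{j-1}-\psi_j,\qquad2(\Gamma x)_j=\psi_{j-1}+\psi_j,\qquad\psi_m=-\psi_0.$$

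Consequently,

$$\psi_j=\theta_j\psi_{j-1}\quad(j\neq q),\qquad\theta_j=\frac{w_j-1}{w_j+1}. \tag{17}$$

Going once around the module gives $\psi_{q-1}=-\theta\psi_q$, with $\theta=\prod_{j\neq q}\theta_j$.

For fixed $\epsilon$ we have $\Omega=O(\log m)$ as $m\to\infty$. Hence, for large $m$, $\mathrm{Re}\,w_j\geq m^{-1/4}/4$ and $|w_j+1|\leq3m^{1/4}$. It follows that

$$1-|\theta_j|^2=\frac{4\,\mathrm{Re}\,w_j}{|w_j+1|^2}\geq\frac{m^{-3/4}}9,\qquad|\theta|\leq e^{-m^{1/4}/20}.$$

At the source, $a_q-b_q=(Yx)_q=y\,x_q$ with $y=\mathrm i\omega+2(1-\theta)/(1+\theta)$. By Eq. (8),

$$\Phi_q=\frac{1-y}{1+y}=-\frac{1+\mathrm i\omega}{3+\mathrm i\omega}+O(|\theta|), \tag{18}$$

with an absolute implicit constant. The stated symmetry follows from the formula for $\theta$. The main term in Eq. (18) has modulus at most $1-4/(9+\Omega^2)$, so $|\Phi_q|\leq r_1$ for large $m$. Also $|y|\geq1$, so $\mathrm{Re}\,\Phi_q\leq0$. This proves (i).

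If $\mathrm{Re}\,R_j\geq0$, then $\mathrm{Re}\,w_j\leq1/2$, and hence $\theta_j\neq0$. We have $\psi_q\neq0$, since otherwise Eq. (17) would give $x=0$ and then $a=b=0$, contradicting Eq. (7). So all the $\psi_j$ are nonzero. For $p\neq q$,

$$K_{pq}=b_p=\frac{(1-\theta_p)\psi_{p-1}}{2(1+R_p)}\neq0,$$

which proves (ii). ∎

## B Derivation of Eq. (16) with the trace method

In this appendix, constants implicit in $O(\cdot)$ may also depend on $k$ and $\sigma$.

A *walk* is a sequence of directed links $(\bar q_0,q_0),\dots,(\bar q_j,q_j)$ with $\bar q_{t+1}\neq q_t$. The step from $q_t$ to $\bar q_{t+1}$ is a *turn*. It has weight $P(q_t,\bar q_{t+1})^{1/2}$ and length $1+\delta(q_t,\bar q_{t+1})$. Weights multiply along a walk, and lengths add.

### B.1 The event $\mathcal E$

Join two ports if they are matched or if $\delta\leq1$. This graph has degrees bounded by a constant $\Delta_1$. Let $r=\lfloor\log n/(40\log\Delta_1)\rfloor$.

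From a port $o$, explore the graph breadth first, revealing the partner of each port of depth at most $r$ if it is not yet known. Call $o$ and the newly revealed partners *entries*. Every other explored port is within $\delta$-distance $r$ of an entry created earlier, and we assign it to such an entry. Entries are assigned to themselves. Each revealed link then joins a new entry to an earlier one, so the links form a tree on the entries.

A *collision* is a new entry within $\delta$-distance $6r$ of an earlier entry. At most $Cn^{1/40}$ partners are revealed, and each causes a collision with conditional probability at most $Cn^{7/40-1}$. Two collisions therefore have probability at most $Cn^{-8/5}$. Let $\mathcal E$ be the event that no starting port $o$ gives two collisions. Then $\mathbb P(\mathcal E^c)\leq Cn^{-3/5}$.

On $\mathcal E$, at most one pair of entries is within distance $3r$, by the triangle inequality. Identifying that pair gives a connected multigraph $\mathcal H_o$ with at most one cycle. A walk of length at most $r/3$ that uses $o$ stays within the explored set. Each of its turns joins ports assigned to the same vertex of $\mathcal H_o$, so it is a nonbacktracking walk in $\mathcal H_o$.

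### B.2 Expansion of the trace

Use $\|T^\ell\|^{2k}\leq\mathrm{Tr}(T^\ell T^{\ell*})^k$. The trace is a sum over systems of $2k$ walks with $\ell$ turns each, in which consecutive walks share alternately their last and their first link. We read the walks alternately forwards and backwards, so that each one begins with the link on which the previous one ended.

The first links occur in pairs. After averaging over the signs, only systems that cover every link an even number of times remain. By Eq. (13), the contribution of a system is at most $O(1)$ times its weight.

By Lemma 7 and Eq. (9), the systems of total length greater than $\Lambda\log n$ have total weight at most $nC^{2k\ell}2^{-\Lambda\log n}$. For a large enough $\Lambda=O(1)$, this is at most $\rho^{k\ell}$. It remains to treat even systems of total length at most $\Lambda\log n$, on the event $\mathcal E$.

### B.3 Decomposition into segments

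Cut the walks at $O(1)$ turns to obtain pieces of length at most $r/3$. A nonbacktracking walk in a graph with one cycle can neither reverse direction on the cycle nor return after leaving it. Each piece therefore has the form $w_0w_1^jw_2$, where $w_0,w_1,w_2$ are possibly empty walks, none of which repeats a link. We call these walks *words*. There are $O(1)$ words in total.

Mark the two end ports of each word, and every port at which two words make different turns. Only $O(1)$ ports are marked. Indeed, two words that share a link lie in a common $\mathcal H_o$. Deleting one link of its cycle, if there is one, splits each word into at most two paths in a tree. Two paths in a tree share at most one run of consecutive links, so the pair of words accounts for at most ten marks.

Cut every word at each turn that involves a marked port, and call the resulting walks *segments*. If two segments share a link, we can follow them from that link in both directions, and they agree until both are cut. So any two segments are either equal up to reversal or have no link in common. By evenness, every distinct segment occurs at least twice in the system.

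The *pattern* of a system records the number of links in each distinct segment, how the words are composed of oriented segments, and how the walks are composed of powers of words. It consists of $O(1)$ integers of size $O(\log n)$. Hence there are $(\log n)^{O(1)}$ patterns. A system is determined by its pattern and its distinct segments.

### B.4 Summation for a given pattern

Order and orient the distinct segments by their first appearance in the reading order. Let $I$ be their total number of internal turns. We bound the weight of a system as follows.

1. For each distinct segment $\gamma$, keep the internal turns of two occurrences. Write $P(\gamma)$ and $P'(\gamma)$ for the products along $\gamma$. The two occurrences have joint weight at most $P(\gamma)+P(\gamma^{-1})$. This is at most $P(\gamma)+CP'(\gamma)$, because the factors $h_q/h_p$ in Eq. (13) telescope.
2. Each distinct segment after the first is initially reached by a turn from a port of an earlier segment, and the pattern specifies which port. Bound the weight of this *connecting turn* by $CQ$.
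3. Bound the weight of each of the remaining $2k\ell-2I-O(1)$ turns by $\sqrt\rho$.

Expanding the products in the first item gives $O(1)$ terms. The contribution of the pattern is therefore bounded by $O(1)\rho^{k\ell-I}$ times a sum of $O(1)$ expressions

$$\Sigma=\sum\ \prod_{\text{connecting turns}}Q\ \prod_{\text{internal turns}}\pi e^{\xi}g.$$

The sum runs over sequences of segments with the prescribed numbers of links, all links being distinct. Each segment uses the factorisation of either $P$ or $P'$. We now drop the indicator of $\mathcal E$.

By the Cauchy–Schwarz inequality, $\Sigma\leq(\Sigma_1\Sigma_2)^{1/2}$, where the internal factors are $\pi e^{2\xi}$ in $\Sigma_1$ and $\pi g^2$ in $\Sigma_2$. This separates the factors $g$, which depend on the whole matching, from those that do not.

In $\Sigma_2$, drop the distinctness constraint and sum over the turns in reverse order. Equations (9) and (14) give, for every matching,

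$$\Sigma_2\leq O(n)(1+C\sigma^{-2})^I.$$

The factors in $\Sigma_1$ are deterministic. A prescribed set of $L=O(\log n)$ disjoint links belongs to the matching with probability at most $2|\mathcal P|^{-L}$. Insert this bound, drop distinctness, and again sum in reverse order. The final port of each link is now averaged uniformly over $\mathcal P$. By Eq. (14),

$$\mathbb E\,\Sigma_1\leq O(n)\big[(1+C\sigma^{-2})(1-c/\sigma)\big]^I.$$

Hence $\mathbb E\,\Sigma\leq O(n)\rho^I$, and each pattern contributes at most $O(n)\rho^{k\ell}$. Summing over the patterns proves Eq. (16). ∎
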